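# Forecast horizons for fleets of energy stores, with a sharp threshold for unequal efficiencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint control of any number of non-leaking energy stores, with individual capacities, rate constraints and efficiencies, under a common sequence of known convex increasing costs. Suppose that the stores share a ratio of output to input rate, and that they start and finish filled to a common fraction. If their efficiencies are equal, there is an optimal schedule in which the whole fleet is full or empty whenever the store of longest duration is. Each passage of that store between its limits then gives an exact forecast horizon for the fleet, as numerical experiments had suggested for two stores. If the efficiencies differ, the fleet is full or empty whenever the reference value of that store jumps by more than an explicit ratio of efficiencies. This threshold is sharp. Indeed, if the time step is short, every fleet whose stores differ in efficiency or rate ratio admits periodic costs under which each store fills and empties in every period, and yet the first period has no finite forecast horizon. For smooth costs, the worst-case loss from looking $k$ cycles ahead is then of order $1/k^2$ per unit time. For differentiable costs and any fleet, we also give an algorithm which takes each decision with the shortest possible horizon.

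## I. Introduction

How far ahead must one look in order to operate several energy stores optimally? For a single store the answer is well understood. Cruise, Gibbens and Zachary [1] showed that its control is governed by a reference value of stored energy, which changes only when the store is full or empty, and that each decision depends on future costs only up to an identifiable *forecast horizon*. Roughly, once the store has passed from one of its limits to the other, nothing later can affect the decisions taken before that passage. See [2] for the full development, and [3] for related results and further references.

Energy systems will contain many stores, differing in efficiency and in *duration*, that is, in the ratio of capacity to rate (see, for example, [4]). When these stores move prices they cannot be scheduled separately, and the single-store reasoning breaks down. A path from full to empty meets every other path, but in a fleet the meetings occur at different times for different stores. Anjos, Cruise and Solà Vilalta [5] studied two cooperating stores. Their numerical experiments suggested that horizons exist and are those of the store of longer duration. They left open the proof, the case of $n$ stores and the effect of inefficiencies.

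We treat the horizon question for $n$ stores with arbitrary efficiencies. The setting is that of [1]: costs are known, convex and increasing, and there is no leakage. Call a store of longest duration the *leader*. In the first two results below, the stores share a ratio of output to input rate and have suitably ordered initial and final levels.

1. If the efficiencies are equal, then in a suitable optimal schedule the whole fleet is full or empty whenever the leader is. The fleet therefore inherits the leader's horizons, however many stores it contains.
2. If the efficiencies differ, let $\kappa$ be the largest factor by which an efficiency differs from that of the leader. The whole fleet is full or empty whenever the leader's reference value jumps by a factor greater than $\kappa$, and two such jumps in opposite directions give an exact horizon.
3. A factor of exactly $\kappa>1$ does not suffice, and if the rate ratios differ then no factor suffices. For every such mixed fleet, provided the time step is short, the stores may relay the influence of the future back through arbitrarily many cycles. For smooth costs the resulting worst-case loss per unit time is of order $1/k^2$ when $k$ cycles are foreseen.

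Lagrangian conditions for several stores appear in [5], [6]. Ordering stores by their remaining discharge times is familiar for fleets which only discharge (see [7], [8]), and we use a two-sided version of this order. Coupled linear models are treated in [3, Section 3.6] by decomposition into single stores. The third result shows that, under market impact, horizons cannot in general be found store by store. It also contrasts with the exponential decay of sensitivity which holds under stronger regularity conditions [9].

Section II formulates the problem and characterises its solutions. Section III proves the first two results. Section IV gives an exact test for a horizon and the resulting algorithm. Section V proves the third result, and Section VI concludes.

## II. Problem formulation and characterisation of solution

Time is discrete. Store $i$, for $1\le i\le n$, has capacity $E_i>0$, input and output rate constraints $P_i,Q_i>0$, and efficiency $\eta_i\in(0,1]$. Its *duration* is $E_i/P_i$ and its *rate ratio* is $Q_i/P_i$. Store 1, the leader, has the greatest duration, and
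$$\kappa=\max_j\ \max(\eta_j/\eta_1,\ \eta_1/\eta_j).$$

A *state* is a vector of levels in $\prod_i[0,E_i]$. We write $\mathbf 0$ and $\mathbf E$ for the states in which all stores are empty and full respectively. A *schedule* is a sequence of states $S_t$ whose increments $x^i_t=S^i_t-S^i_{t-1}$ lie in $[-Q_i,P_i]$. The net purchase of the fleet at time $t$ is
$$u_t=\sum_i g_i(x^i_t),\qquad g_i(x)=\max(x,\eta_i x).$$
Thus one store may charge another, subject to the usual loss. The purchase lies in the interval $U=[-\sum_iQ_i,\sum_iP_i]$, whose length we denote by $W$.

The cost at time $t$ is $C_t(u_t)$. Each $C_t$ is a finite convex function whose subgradients on $U$ are positive. For times $a<b$, and a state $s'$ reachable from $s$ in $b-a$ steps, we consider the problem

> $\mathbf P(a,b;s,s')$: choose a schedule with $S_a=s$ and $S_b=s'$ so as to minimise $G(S)=\sum_{a<t\le b}C_t(u_t)$.

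The full problem, for given end states, is $\mathbf P=\mathbf P(0,T;S_0,S_T)$.

Fix $S_0$ and $C_1,\dots,C_H$, and let $d<H$. A schedule on $[0,d]$ is *safe at $H$* if it begins a solution of $\mathbf P$ for every $T>H$, every choice of the later cost functions and every reachable final state. If such a schedule exists, then $H$ is a *forecast horizon for $d$*. A sufficient condition for safety is:

$(*)$ for every state $s$ reachable at time $H$, the schedule begins a solution of $\mathbf P(0,H;S_0,s)$.

This suffices because the first $H$ steps of any solution of $\mathbf P$ may then be replaced.

The following is the $n$-store form of the Lagrangian theorem of [1].

**Theorem 1.** *A feasible schedule $S$ solves $\mathbf P(a,b;s,s')$ if and only if there are positive prices $p_t$ and positive reference values $\mu^i_t$, for $a<t\le b$, such that*

*(i) $p_t$ is a subgradient of $C_t$ at $u_t$;*

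*(ii) $x^i_t$ minimises $p_tg_i(x)-\mu^i_tx$ over $[-Q_i,P_i]$;*

*(iii) for $a<t<b$, if $\mu^i_{t+1}>\mu^i_t$ then $S^i_t=E_i$, and if $\mu^i_{t+1}<\mu^i_t$ then $S^i_t=0$.*

*The set of such multipliers $y=(p,\mu)$ is the same for every solution. It is the set of minimisers, over positive vectors, of*
$$
\begin{aligned}
D_{s'}(y)={}&\sum_tC_t^*(p_t)+\sum_{t,i}\big[P_i(\mu^i_t-p_t)^++Q_i(\eta_ip_t-\mu^i_t)^+\big]\\
&+\sum_{a<t<b}\sum_iE_i(\mu^i_{t+1}-\mu^i_t)^++\mu_{a+1}\cdot s-\mu_b\cdot s',
\end{aligned}
$$
*where $C_t^*$ is the convex conjugate of $C_t$.*

*Proof.* The bracketed term in $D_{s'}$ is the maximum, $\psi^i_t$ say, of $\mu^i_tx-p_tg_i(x)$ over $[-Q_i,P_i]$. For feasible $S$, summation by parts gives
$$
\begin{aligned}
G(S)+D_{s'}(y)={}&\sum_t\big[C_t(u_t)+C_t^*(p_t)-p_tu_t\big]+\sum_{t,i}\big[\psi^i_t+p_tg_i(x^i_t)-\mu^i_tx^i_t\big]\\
&+\sum_{a<t<b}\sum_i\big[E_i(\mu^i_{t+1}-\mu^i_t)^+-S^i_t(\mu^i_{t+1}-\mu^i_t)\big].
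\end{aligned}
$$
Every term on the right is nonnegative, and the three sums vanish exactly when (i), (ii) and (iii) hold respectively. All the assertions therefore follow once some solution is shown to have multipliers.

Introduce variables $z^i_t\ge\max(x^i_t,\eta_ix^i_t)$ and require only $u_t\ge\sum_iz^i_t$. This gives an equivalent problem with a finite convex objective and linear constraints. Such a problem has Lagrange multipliers whenever its value is finite [10, Theorem 28.2]. The multipliers of the constraints on $u_t$ and of the equations defining $x^i_t$ satisfy (i)–(iii), and $p_t>0$ by (i). Finally, replacing each $\mu^i_t$ by $\max(\mu^i_t,\varepsilon)$, where $0<\varepsilon<\min_{i,t}\eta_ip_t$, preserves (ii) and (iii). ∎

Solutions and multipliers restrict to solutions and multipliers on any subinterval. Condition (ii) is equivalent to the four implications
$$
\begin{aligned}
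x^i_t>0&\ \Rightarrow\ \mu^i_t\ge p_t, &\qquad x^i_t<P_i&\ \Rightarrow\ \mu^i_t\le p_t,\\
x^i_t<0&\ \Rightarrow\ \mu^i_t\le\eta_ip_t, &\qquad x^i_t>-Q_i&\ \Rightarrow\ \mu^i_t\ge\eta_ip_t.
\end{aligned}\tag{1}
$$

We shall compare multipliers, rather than paths, using the lattice argument of Topkis [11]. Write $\wedge$ and $\vee$ for the componentwise minimum and maximum.

**Lemma 1.** *Let $y'$ and $y''$ be multipliers for $\mathbf P(a,b;s,s')$ and $\mathbf P(a,b;s,s'')$, where $s'\le s''$. Then $y'\wedge y''$ and $y'\vee y''$ are multipliers for these two problems respectively.*

*Proof.* Apart from its last term, $D_{s'}$ does not depend on $s'$. The remaining terms are functions of one variable or convex functions of a weighted difference of two variables, and so are submodular. Also
$$(\mu_b'\wedge\mu_b'')\cdot s'+(\mu_b'\vee\mu_b'')\cdot s''\ge\mu_b'\cdot s'+\mu_b''\cdot s''.$$
Hence $D_{s'}(y'\wedge y'')+D_{s''}(y'\vee y'')\le D_{s'}(y')+D_{s''}(y'')$. Both terms on the right are minima, so both terms on the left are too. ∎

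## III. Horizons

We show first that a passage of the whole fleet between its limits shields the past from the future.

**Lemma 2.** *Let $d<H$, and let $S$ be optimal on $[0,H]$ for its end states. If one of $S_d,S_H$ is $\mathbf E$ and the other is $\mathbf 0$, then the restriction of $S$ to $[0,d]$ is safe at $H$.*

*Proof.* Suppose that $S_d=\mathbf E$ and $S_H=\mathbf 0$, and let $y$ be multipliers for $S$. Since $\mathbf 0$ is reachable from $\mathbf E$ in $H-d$ steps, so is every state $s$. Let $S'$ solve $\mathbf P(d,H;\mathbf E,s)$. By Lemma 1 it has multipliers $y'$ with $y'\ge y$ on $(d,H]$.

Follow $(S,y)$ up to time $d$ and $(S',y')$ thereafter. Only condition (iii) at time $d$ needs checking. It holds because every store is then full and $\mu'_{d+1}\ge\mu_{d+1}\ge\mu_d$. This proves $(*)$. In the other case choose $y'\le y$ and reverse the inequalities. ∎

It remains to show that the stores reach their limits together. Call a state $s$ *ordered* if, for every $j$,
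$$\frac{s^j}{P_j}\le\frac{s^1}{P_1}\qquad\text{and}\qquad\frac{E_j-s^j}{P_j}\le\frac{E_1-s^1}{P_1}.\tag{2}$$
Any state in which all stores are filled to the same fraction is ordered. Given multipliers, we say that there is a *large rise* at time $t$ if $\mu^1_{t+1}>\kappa\mu^1_t$, and a *large fall* if $\mu^1_t>\kappa\mu^1_{t+1}$.

**Theorem 2.** *Suppose that the stores have a common rate ratio and that $S_0$ and $S_T$ are ordered.*

*(a) For any multipliers of $\mathbf P$, every solution has $S_t=\mathbf E$ at each large rise and $S_t=\mathbf 0$ at each large fall. Hence, if one of the times $d<H$ is a large rise and the other a large fall, then $H$ is a forecast horizon for $d$.*

*(b) Suppose also that the efficiencies are equal, and let $S$ be the solution of $\mathbf P$ which minimises $\sum_{t,i}(x^i_t)^2/P_i$. Then every $S_t$ is ordered, so that all stores are full or empty whenever the leader is. Hence, if the leader is full at one of the times $d<H$ and empty at the other, then $H$ is a forecast horizon for $d$.*

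*Proof.* In both parts the conclusion about horizons follows from Lemma 2.

(a) Define the relative rate $v^i_t\in[-1,1]$ to be $x^i_t/P_i$ if $x^i_t\ge0$, and $x^i_t/Q_i$ otherwise. For any two stores, in any fleet,
$$v^j_t<v^i_t\quad\Rightarrow\quad\mu^j_t\le\max(1,\eta_j/\eta_i)\,\mu^i_t.\tag{3}$$
Indeed, if $v^i_t>0$ then (1) gives $\mu^j_t\le p_t\le\mu^i_t$. Otherwise $v^j_t<0$ and $v^i_t>-1$, and (1) gives $\mu^j_t/\eta_j\le p_t\le\mu^i_t/\eta_i$.

Let there be a large rise at $t$, so that the leader is full, and suppose that store $j$ is not full. Put
$$\Delta_r=\frac{E_j-S^j_r}{P_j}-\frac{E_1-S^1_r}{P_1},\qquad R_r=\frac{\mu^j_r}{\mu^1_r}.\tag{4}$$
Then $\Delta_t>0$, while $\Delta_0,\Delta_T\le0$. Choose $a<t<b$ such that $\Delta_a,\Delta_b\le0$ and $\Delta_r>0$ for $a<r<b$.

At each such $r$, store $j$ is not full. The leader is not empty, since its duration is at least that of store $j$. By (iii), $\mu^j$ cannot rise and $\mu^1$ cannot fall at these times. Therefore
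$$R_{a+1}/R_b\ \ge\ \mu^1_{t+1}/\mu^1_t\ >\ \kappa.\tag{5}$$

On the other hand, $\Delta$ increases at step $a+1$ and decreases at step $b$, so
$$\frac{x^j_{a+1}}{P_j}<\frac{x^1_{a+1}}{P_1},\qquad\frac{x^j_b}{P_j}>\frac{x^1_b}{P_1}.\tag{6}$$
Since the rate ratios agree, $v^j_{a+1}<v^1_{a+1}$ and $v^1_b<v^j_b$. Two applications of (3) give
$$R_{a+1}/R_b\le\max(1,\eta_j/\eta_1)\max(1,\eta_1/\eta_j)\le\kappa,$$
contradicting (5).

For a large fall at which store $j$ is not empty, use $\Delta_r=S^j_r/P_j-S^1_r/P_1$. While this is positive, store $j$ is not empty and the leader is not full, so $R_b/R_{a+1}>\kappa$. The inequalities (6) are reversed, and (3) gives $R_b/R_{a+1}\le\kappa$.

(b) Suppose that the second inequality of (2) fails at some time. Define $\Delta$ by (4) and choose $a,b$ as above. At every time in $(a,b)$, move a small amount $\varepsilon$ from the leader to store $j$. The levels remain feasible, since store $j$ is not full and the leader is not empty.

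Only steps $a+1$ and $b$ change. By (6), at each of them the smaller of $x^j/P_j$ and $x^1/P_1$ is raised and the larger is lowered. The rate constraints therefore continue to hold, and $\sum(x^i_t)^2/P_i$ strictly decreases. Neither purchase increases, because the two stores have the same convex, positively homogeneous function $g_i$. The new schedule is thus also a solution, contrary to the choice of $S$. The first inequality of (2) follows in the same way, by moving energy from store $j$ to the leader. ∎

Part (b) establishes, for any number of stores, the horizon property suggested in [5]. It does not require the full problem to have been solved. We may apply it with $T=H$ and the trial final state $\mathbf 0$ or $\mathbf E$, and it is then enough that the leader has earlier touched its opposite limit. This corresponds to the way in which horizons arise in [1].

In part (a), a leader of efficiency $0.75$ accompanied by any number of shorter stores with efficiencies between $0.75$ and $0.9$ has $\kappa=1.2$. A jump of this size need not come from an abrupt change of price, since the reference value of an idle store may lie anywhere in $[\eta_ip_t,p_t]$.

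The assumptions on rate ratios and end states may be dropped for uninterrupted cycles.

**Proposition 1.** *In any fleet, suppose that the leader maximises $E_i/Q_i$ as well as $E_i/P_i$. Suppose that, in some solution, it fills from empty without selling, has a large rise at $t$, and then empties without buying. Then $S_t=\mathbf E$. Likewise $S_t=\mathbf 0$ if it empties from full without buying, has a large fall at $t$, and then fills without selling.*

*Proof.* Repeat the proof of Theorem 2(a), dividing by the input rates in the definition of $\Delta$ while the leader fills, and by the output rates while it empties. The times $a,b$ exist because $\Delta\le0$ when the leader is at its opposite limit. The common ratio was used only to pass from (6) to relative rates. If $x^1_r\ge0$, then $x^j_r/P_j<x^1_r/P_1$ always implies $v^j_r<v^1_r$. If $x^1_r\le0$, then $x^j_r/Q_j>x^1_r/Q_1$ always implies $v^j_r>v^1_r$. These are the two implications required. ∎

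## IV. Algorithm

We now give an exact test for safety, valid for every fleet when the costs are differentiable. The states reachable at time $H$ form a box, with lowest and highest corners
$$\underline s^{\,i}=\max(0,S^i_0-HQ_i),\qquad\overline s^{\,i}=\min(E_i,S^i_0+HP_i).$$
Comparing two extreme terminal conditions is a standard device, and for one price-taking store it is exact [3, Theorem 1]. Two conditions remain enough for $n$ coupled stores.

**Theorem 3.** *Let $d<H$ and let $C_1,\dots,C_d$ be differentiable. A schedule on $[0,d]$ is safe at $H$ if and only if it begins both a solution of $\mathbf P(0,H;S_0,\underline s)$ and a solution of $\mathbf P(0,H;S_0,\overline s)$.*

*Proof.* Suppose that it begins both. By Lemma 1 the two problems have multipliers $\underline y\le\overline y$. By differentiability, their prices agree up to time $d$.

Any state $s$ between $\underline s$ and $\overline s$ is reachable from $S_d$, since both corners are. Solve $\mathbf P(d,H;S_d,s)$, with multipliers $y$. By Lemma 1 we may replace $y$ by $(y\vee\underline y)\wedge\overline y$. Then, for each $i$, there is $\lambda_i\in[0,1]$ such that
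$$\mu^i_t=(1-\lambda_i)\underline\mu^i_t+\lambda_i\overline\mu^i_t$$
at $t=d+1$. Use the same formula, and the common prices, for $t\le d$. With the schedule and prices fixed, conditions (ii) and (iii) are convex constraints on each $\mu^i$ separately. Hence the joined schedule satisfies Theorem 1, and $(*)$ holds.

Conversely, take $C_t(u)=cu$ after time $H$, with $S_T=\mathbf 0$ and $T$ large enough for every store to empty. The least cost after time $H$ is then $-c\sum_i\eta_iS^i_H$.

If $S^i_H<\overline s^{\,i}$, we may slightly increase the last increment of store $i$, up to time $H$, which is less than $P_i$. The subgradients of $C_1,\dots,C_H$ are bounded on $U$, so this is profitable for large $c$. Every solution then has $S_H=\overline s$. These subgradients are also bounded away from zero, so for small $c>0$ every solution similarly has $S_H=\underline s$. A safe schedule must begin a solution in both cases. ∎

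The algorithm, for differentiable costs, proceeds forwards in time. Suppose that $S_0,\dots,S_t$ have been chosen, and regard $t$ as the origin. For $H=t+2,\dots,T-1$ in turn:

1. solve the two problems of Theorem 3;
2. minimise the sum of their objectives subject to a common first step;
3. if this constraint does not increase the optimal sum, take that step and move on to time $t+1$.

If no $H$ succeeds, solve the remaining problem to time $T$ and take its first step.

By Theorem 3 the resulting schedule solves $\mathbf P$, and each step uses the shortest forecast horizon available from the current state.

Now assume the hypotheses of Theorem 2(a), and let $t<t_1<t_2$, where one of $t_1,t_2$ is a large rise and the other a large fall. The schedule so far extends to a solution, which is at $\mathbf E$ and $\mathbf 0$ at these two times. By Lemma 2 the search stops at some $H\le t_2$. If large rises and large falls each recur at bounded intervals, the algorithm therefore solves $O(T)$ convex programs of bounded length. When the efficiencies are equal, every change in the leader's reference value is large.

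## V. The "mixed" fleet

We now show that the hypotheses of Theorem 2 are needed, for every mixed fleet. The condition $P_i+Q_i<E_i$ below holds once the time step is short enough.

**Theorem 4.** *Suppose that $P_i+Q_i<E_i$ for all $i$, and that the pairs $(\eta_i,Q_i/P_i)$ are not all equal. Then there are strictly convex quadratic cost functions, of some period $N$, with the following properties when $T$ is a multiple of $N$ and $S_0=S_T=\mathbf E/2$.*

*(a) There are multipliers under which the reference value of every store rises and falls in every period. Thus every solution fills and empties every store in every period. If the rate ratios are all equal, the leader has in each period a rise and a fall by exactly the factor $\kappa$. Otherwise the costs may be chosen so that every store has in each period a rise and a fall by more than any prescribed factor.*

*(b) No $H$ is a forecast horizon for $N$.*

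*(c) There is $c>0$ such that the following holds for every $k\ge1$ and $T=(2k+1)N$. A controller which at each time $t$ knows the costs only up to time $t+kN$ pays at least $cT/k^2$ more than the optimum, either for these costs or after a change in $C_T$ alone.*

*Proof.* We construct periodic prices, reference values and a schedule $\bar S$ satisfying (ii) and (iii), and then choose costs satisfying (i).

*Step 1: one store cycles while another stays strictly between its limits.* Fix a store $i$ and choose a *carrier* $j$. If the rate ratios are not all equal, take a store whose ratio differs from that of $i$. Otherwise take a store of different efficiency, choosing one which attains $\kappa$ when $i=1$. We construct a block of steps in which $\mu^j=1$ and $\mu^i$ is a constant $m\ne1$. All the actions below are permitted by (1).

Suppose first that $Q_i/P_i<Q_j/P_j$, or that the ratios are equal and $\eta_i<\eta_j$. In the former case take any positive $m<\min(1,\eta_i/\eta_j)$ and put $q=Q_i$. In the latter take $m=\eta_i/\eta_j$ and put $q=0$. There are two kinds of step:

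- in a *cheap* step the price is $m$, and $(x^i,x^j)=(P_i,P_j)$;
- in a *dear* step the price is $1/\eta_j$, and $(x^i,x^j)=(-q,-Q_j)$.

Take a dear step whenever the net gain of store $j$ within the block is at least $Q_j$, and a cheap step otherwise. This gain stays in $[0,P_j+Q_j)$. Starting from the level $(E_j-P_j-Q_j)/2$, the carrier therefore stays strictly between its limits.

Start store $i$ empty. After $\alpha$ cheap and $\beta$ dear steps we have $\beta Q_j\le\alpha P_j$, so its level satisfies
$$\alpha P_i-\beta q\ \ge\ \alpha\,(P_i-qP_j/Q_j).$$
The coefficient on the right is positive. The level is thus nonnegative and eventually reaches $E_i$. End the block at that step, reducing the last increment of store $i$ as necessary.

Suppose next that $Q_i/P_i>Q_j/P_j$. Take any $m>\max(1,\eta_i/\eta_j)$. In a cheap step the price is $1$ and both stores charge at full rate. In a dear step the price is $m/\eta_i$ and both discharge at full rate. Take a cheap step whenever the net loss of store $j$ is at least $P_j$, and a dear step otherwise. Start store $i$ full and store $j$ at $(E_j+P_j+Q_j)/2$. The same calculation, applied to losses, shows that the carrier stays strictly between its limits while store $i$ empties, with its last step reduced as necessary.

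Finally, if the ratios are equal and $\eta_i>\eta_j$, take $m=\eta_i/\eta_j$ and the constant price $1/\eta_j$. Store $i$ goes from full to empty while the carrier rests at $E_j/2$.

Outside the blocks all reference values will be $1$. This is consistent with (iii) for store $i$, which fills when $m<1$ and empties when $m>1$.

For each remaining store $l$, choose a schedule on the block, with free end levels, minimising $\sum_t[p_tg_l(x^l_t)-x^l_t]$. The optimality conditions of this linear program give reference values satisfying (ii) and (iii), including at the two ends of the block.

*Step 2: transfers.* With all reference values equal to $1$, every store may buy any permitted amount at price $1$, and may discharge at full rate at price $1/\min_i\eta_i$. These two kinds of step take the fleet from any state $s$ to any state $s'$, as follows.

Put $\delta_i=\frac12\min(s'^i,P_i)$. In one round, buy just enough, over several steps, to bring each level to at least $Q_i+\delta_i$, and then discharge for one step. This changes a level $\ell$ to $\max(\ell-Q_i,\delta_i)$. After finitely many rounds each level is $\delta_i$. Now buy up to $s'$ in equal steps, so many that no rate constraint is attained. A store which begins and ends the transfer strictly between its limits remains so throughout.

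*Step 3: the relay.* One period consists of $n$ stages. Stage $i$ transfers the fleet from $\mathbf E/2$ to the start of the block for store $i$, runs that block, and transfers back to $\mathbf E/2$. Call the last step of each stage a *handover*. At a handover the price is $1$ and $0<x^l_t<P_l$ for every $l$. Every positive multiple of $N$ is a handover.

Let $\bar u_t$ be the purchases of the resulting schedule $\bar S$, and define
$$C_t(u)=p_t(u-\bar u_t)+\tfrac12\gamma(u-\bar u_t)^2,\qquad 0<\gamma<\min_tp_t/W.$$
Theorem 1 now gives (a). It also shows that $\bar S$ is optimal for the linear costs $p_tu$, so every feasible schedule satisfies
$$\sum_tp_t(u_t-\bar u_t)\ge0.\tag{7}$$

Between consecutive handovers $h<h'$, the carrier of that stage is strictly between its limits. We may therefore raise its level by a fixed small $\theta>0$ at the times $h,\dots,h'-1$. Do this in every stage from a given handover $h$ to time $T$. The changes in purchases cancel at the intermediate handovers. We obtain a feasible schedule which buys $\theta$ more at time $h$ and $\theta$ less at time $T$, with all other purchases unchanged. By periodicity, $\theta$ may be chosen independently of $h$ and $T$.

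*Step 4: a change in the last cost.* Replace $C_T(u)$ by $C_T(u+\theta)$. For any schedule put $e_t=u_t-\bar u_t+\theta\mathbf 1_{\{t=T\}}$. Its cost is now $p\cdot e+\frac12\gamma\|e\|^2$, and $p\cdot e\ge\theta$ by (7).

Let $e$ belong to a solution of the changed problem, and let $h<T$ be a handover. By Step 3 there is a feasible schedule whose corresponding vector is $\theta$ at time $h$ and zero elsewhere. Mix the solution with a small multiple of this schedule. Purchases are convex in the schedule and costs are increasing, so optimality gives
$$(\theta-p\cdot e)+\gamma(\theta e_h-\|e\|^2)\ge0.$$
Hence $\theta e_h\ge\|e\|^2\ge\theta^2/\|p\|^2$, by the Cauchy–Schwarz inequality. Writing $\Lambda=\sum_{t=1}^Np_t^2$, we obtain
$$u_h-\bar u_h\ \ge\ \frac{\theta N}{\Lambda T}\qquad\text{at every handover }h<T.\tag{8}$$

By (7), every solution of the unchanged problem has $u=\bar u$. The two problems thus require different purchases at time $N$, however large $T$ is. This proves (b).

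For (c), let $u^*$ be the purchases of a solution of either problem. That solution is also optimal for the linear costs given by its own prices, so a schedule with purchases $u$ loses at least $\frac12\gamma\|u-u^*\|^2$. The controller makes the same purchases in the two problems at the handovers $N,2N,\dots,kN$. By (8), its two losses sum to at least
$$\frac{\gamma k}{4}\left(\frac{\theta}{(2k+1)\Lambda}\right)^2\ge\frac{\gamma\theta^2}{36\Lambda^2k}.$$
Since $T\le3kN$, this proves (c). ∎

The state $\mathbf E/2$ is ordered. Theorem 4 therefore shows that even the strictness of the inequalities defining large rises and falls is needed when $\kappa>1$.

The rate in part (c) is also sharp. To see this we interpolate between two schedules with a slowly varying weight, as in the usual cut-off arguments for elliptic equations.

**Theorem 5.** *Consider any fleet, and suppose that each $C_t$ has an $L$-Lipschitz derivative on $U$. Let $S$ solve $\mathbf P(0,H;S_0,s)$ for some $H\le T$ and some $s$. Suppose that $d=t_0<t_1<\dots<t_k\le H$, and that under $S$ every store is both full and empty at some times in each interval $[t_{r-1},t_r]$. Then following $S$ up to time $d$, and acting optimally thereafter, exceeds the optimal cost of $\mathbf P$ by at most*
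$$\frac{\pi^2LW^2\,(t_k-d)}{8k^2}.$$

*Proof.* Let $S'$ solve $\mathbf P$, and put $Z=S'-S$ on $[0,H]$. We have $Z^i\le0$ when $S^i$ is full and $Z^i\ge0$ when it is empty. For each $i$ and $r$ there is therefore a step $t\in(t_{r-1},t_r]$ with $Z^i_{t-1}Z^i_t\le0$.

Let $\lambda_r=\sin^2(\pi r/2k)$. Let the weight $w^i$ start at $0$, change from $\lambda_{r-1}$ to $\lambda_r$ at one such step for each $r$, and otherwise stay constant. Define
$$A^i_t=S^i_t+w^i_tZ^i_t,\qquad B^i_t=S'^i_t-w^i_tZ^i_t.$$
Let $t\in(t_{r-1},t_r]$. Because the weights change only at crossings, the increments of $A^i$ and $B^i$ at time $t$ are
$$(1-\alpha_i)x^i_t+\alpha_ix'^i_t\qquad\text{and}\qquad\alpha_ix^i_t+(1-\alpha_i)x'^i_t$$
for some $\alpha_i\in[\lambda_{r-1},\lambda_r]$. Thus $A$ and $B$ are schedules.

The schedule $A$ agrees with $S$ up to time $d$ and with $S'$ from time $t_k$. The schedule $B$ has the same end states as $S$, so $G(B)\ge G(S)$, where costs are taken over $(0,H]$. The loss to be bounded is therefore at most
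$$G(A)+G(B)-G(S)-G(S'),\tag{9}$$
to which only the steps in $(d,t_k]$ contribute.

Fix a step $t\in(t_{r-1},t_r]$ and drop its index. Put
$$\lambda=\tfrac12(\lambda_{r-1}+\lambda_r),\qquad a=(1-\lambda)u+\lambda u',\qquad b=\lambda u+(1-\lambda)u'.$$
By convexity of the $g_i$, the purchases of $A$ and $B$ are at most $a+\delta$ and $b-\delta$, where
$$\delta=\sum_i(\alpha_i-\lambda)\big(g_i(x'^i)-g_i(x^i)\big),\qquad|\delta|\le\tfrac12W(\lambda_r-\lambda_{r-1}).$$
All these points lie in $U$.

Let $z=|C'(u)-C'(u')|$. For a convex function with $L$-Lipschitz derivative,
$$C(a)\le(1-\lambda)C(u)+\lambda C(u')-\lambda(1-\lambda)z^2/2L,$$
and similarly for $b$. This is [12, Theorem 2.1.5], applied after extending $C$ linearly outside $U$. Since $|C'(a)-C'(b)|\le z$, the step contributes to (9) at most
$$L\delta^2+|\delta|z-\frac{\lambda(1-\lambda)z^2}{L}\ \le\ L\delta^2+\frac{L\delta^2}{4\lambda(1-\lambda)}\ \le\ \frac{L\delta^2}{2\lambda(1-\lambda)}.$$
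With $\phi=\pi(2r-1)/2k$ we have $\lambda_r-\lambda_{r-1}=\sin\phi\,\sin(\pi/2k)$ and $4\lambda(1-\lambda)\ge\sin^2\phi$. Each contribution is thus at most $\pi^2LW^2/8k^2$. ∎

Suppose that a controller repeatedly plans over a window and implements the first half of each plan, with a last plan which runs to time $T$ and is implemented in full. If each earlier plan contains $k$ such cycles in its second half, the losses in Theorem 5 add up to at most $\pi^2LW^2T/8k^2$. This matches the order in Theorem 4(c).

## VI. Commentary and conclusions

The locality in time found in [1] extends to arbitrarily large fleets of stores which differ only in size and duration. One store then determines a horizon for all of them. Differences in efficiency preserve this property at sufficiently large jumps of its reference value, and the threshold is exactly the ratio $\kappa$. Without such a condition, the cycling of every individual store does not guarantee a horizon, although for smooth costs it still bounds the loss from ignoring the distant future.

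Theorem 2 does not assert that the leader must cycle, and even a single store need not have a finite horizon [3]. Theorem 4 is a worst-case statement, and does not say how often long relays occur with real prices. We have not analysed the particular algorithm proposed in [5]. Leakage, transmission constraints and negative prices lie outside our model, and it would be useful to know which of them admit a threshold of the same kind.
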